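\documentclass[a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\adj}{adj}

\title{A short proof of the generalized Gelfand formula\\ behind infinite GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the convergence theory of infinite GMRES, the method of Jarlebring
and Correnty for parameterized systems $A(\mu)x(\mu)=b$. The theory rests on a
generalization of Gelfand's formula: if a matrix $C$ has eigenvalues
$|\gamma_1|\ge\dots\ge|\gamma_j|>|\gamma_{j+1}|\ge\cdots$, and the first $j$
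are semi-simple, then
$\norm{(C-\gamma_1I)\cdots(C-\gamma_jI)C^k}^{1/k}\to|\gamma_{j+1}|$.
We prove this in a few lines from the Cayley--Hamilton theorem and the triangle
inequality, using neither a normal form nor Gelfand's formula. With eigenvalues
counted by algebraic multiplicity, the proof only needs $\gamma_{j+1}$ to differ
from $\gamma_1,\dots,\gamma_j$. We also give a direct proof of the associated
bound on the residual of the linearized system for the untruncated method, in
exact arithmetic. Here $A$ is nonsingular at $0$ and at $\mu$, and analytic in a
disk centered at $0$ which contains $\mu$ and the nonlinear eigenvalues involved.
\end{abstract}

\noindent\textbf{Key words.} parameter-dependent linear systems, infinite GMRES,
companion linearization, spectral radius, Cayley--Hamilton theorem

\section{Introduction}\label{sec:introduction}
This paper concerns the iterative solution of
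\begin{equation}\label{eq:problem}
  A(\mu)x(\mu)=b,
\end{equation}
where $b\in\CC^n$, the function $A(z)\in\CC^{n\times n}$ is analytic in a disk
$|z|<R$ with $0<R\le\infty$, and $A(0)$ is nonsingular. The infinite GMRES
method of Jarlebring and Correnty \cite{JC} treats many values $\mu\neq0$ at once
by applying GMRES \cite{SS} to a companion linearization
\begin{equation}\label{eq:linsys}
  (\mu\BB_N-I)v=c,
\end{equation}
in which the truncation parameter $N$ may be taken to be infinite.

The main theorem in their analysis is \cite[Theorem~4.1]{JC}. Let a matrix $C$
have eigenvalues $\gamma_1,\dots,\gamma_d$, in order of nonincreasing modulus.
If the first $j$ are semi-simple and $|\gamma_j|>|\gamma_{j+1}|$, the theorem
states that
\begin{equation}\label{eq:limit}
  \lim_{k\to\infty}\norm{(C-\gamma_1I)\cdots(C-\gamma_jI)C^k}^{1/k}
  =|\gamma_{j+1}|.
\end{equation}
It is applied with $C=\BB_N$ to estimate the $k$-th GMRES residual of
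\eqref{eq:linsys} by
\begin{equation}\label{eq:rate}
  \norm{r_k}\le(|\mu||\gamma_{j+1}|)^k
  \qquad\text{for all sufficiently large }k;
\end{equation}
see \cite[Equation~(4.2)]{JC}.

The only earlier proof of \eqref{eq:limit} for general $j$ that we know of is
\cite[Appendix~A]{JC}. It brings $C$ to Jordan form, bounds the effect of the
similarity from both sides, and splits off the dominant eigenvalues. It then
removes the polynomial factor by two singular value estimates and applies
Gelfand's formula to the remaining block. One can shorten this reduction by
restricting $C$ to an invariant subspace, but the growth estimate itself still
comes from Gelfand's formula, which is the case $j=0$ of \eqref{eq:limit}.

Our proof makes no such reduction. The idea is to continue the product in
\eqref{eq:limit} until it vanishes. The matrices
$P_i:=(C-\gamma_1I)\cdots(C-\gamma_iI)$, with $P_0:=I$, satisfy
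\begin{equation}\label{eq:chain}
  P_iC=\gamma_{i+1}P_i+P_{i+1}\quad(0\le i<d),\qquad P_d=0,
\end{equation}
by their definition and by the Cayley--Hamilton theorem. The relations with
$i\ge j$ do not have $\gamma_1,\dots,\gamma_j$ as coefficients, and taking norms
in them gives the upper bound. The lower bound comes from one eigenvector. The
argument is the same for every $j$, so it proves Gelfand's formula as well.

The ingredients are classical. The products $P_i$ are those of Putzer's
algorithm \cite{Putzer}, which Elaydi and Harris \cite{EH} used for matrix
powers. Our weights imitate the diagonal scaling of a triangular matrix in
\cite[Lemma~5.6.10]{HJ}. For $j=0$, Bochi \cite{Bochi} has a different short
proof based on the Cayley--Hamilton theorem. We take the residual polynomial
from \cite{JC}; see \cite{CIKM} for an earlier treatment of outlying eigenvalues
by such polynomials.

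For $N=\infty$, the estimate \eqref{eq:rate} is interpreted in \cite{JC} under
the assumption that the eigenvalues of $\BB_N$ converge as $N\to\infty$. As a
complement, we prove it without this assumption, when $|\mu|<R$, $A(\mu)$ is
nonsingular, and the $\gamma_i$ are the reciprocals of the zeros of $\det A$ in
$|z|<R$. We use that the Krylov vectors consist of Taylor coefficients of $x$.
The corresponding block Toeplitz structure for a related linearization appears
in the work of Gao and Jiang \cite[Section~3.1]{GJ}. We then cancel the poles of
$x$ by a polynomial, a device which goes back to Hadamard \cite{Hadamard}; see
\cite{Nevanlinna} for function theory applied to Krylov methods.

Section~\ref{sec:linearization} recalls the linearization and computes its
Krylov vectors. Section~\ref{sec:convergence} contains the proof of
\eqref{eq:limit}, which can be read on its own, followed by the residual bounds.
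The bound for $N=\infty$ is proved in Appendix~\ref{app:proof}.

\section{Companion linearization}\label{sec:linearization}
Following \cite{JC}, let $B_i:=-\frac{1}{i+1}A(0)^{-1}A^{(i+1)}(0)$, so that
\begin{equation}\label{eq:taylor}
  A(0)^{-1}A(z)=I-\sum_{i=0}^\infty\frac{z^{i+1}}{i!}B_i,\qquad |z|<R.
\end{equation}
Vectors are divided into blocks in $\CC^n$, numbered from $0$. The companion
matrix and the right-hand side in \eqref{eq:linsys} are given by
\begin{equation}\label{eq:companion}
\begin{aligned}
  \BB_N(v_0,\dots,v_N)&:=\Big(\sum_{i=0}^NB_iv_i,\ \frac{v_0}{1},\
     \frac{v_1}{2},\ \dots,\ \frac{v_{N-1}}{N}\Big),\\
  c&:=(-A(0)^{-1}b,\ 0,\ \dots,\ 0).
\end{aligned}
\end{equation}
Block rows $1,\dots,N$ of \eqref{eq:linsys} hold exactly when
$v_i=\mu^iv_0/i!$ for all $i$. By \eqref{eq:taylor}, block row $0$ then reads
$A_N(\mu)v_0=b$, where $A_N$ is the Taylor polynomial of $A$ of degree $N+1$.
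This is the equivalence in \cite[Theorem~2.1]{JC}.

For $N=\infty$, formula \eqref{eq:companion} defines a linear map $\BB_\infty$ on
the sequences with finitely many nonzero blocks. In exact arithmetic, infinite
GMRES \cite[Algorithm~1]{JC} is GMRES for $\mu\BB_\infty-I$ in the Euclidean norm,
started from zero. Its Krylov vectors can be written down explicitly.

\begin{lemma}\label{lem:krylov}
Write $A(z)^{-1}b=\sum_{k\ge0}x_kz^k$ near $z=0$, and set $x_k:=0$ for $k<0$.
Then, for all $i,k\ge0$, block $i$ of $\BB_\infty^kc$ is $-x_{k-i}/i!$.
\end{lemma}
\begin{proof}
Multiplying \eqref{eq:taylor} by $A(z)^{-1}b$ and comparing coefficients gives
$x_0=A(0)^{-1}b$ and $x_{k+1}=\sum_{i=0}^kB_ix_{k-i}/i!$. The first identity is
the claim for $k=0$. If the claim holds for $k$, the second identity shows that
block $0$ of $\BB_\infty^{k+1}c$ is $-x_{k+1}$. By \eqref{eq:companion}, block
$i+1$ is $-x_{k-i}/(i+1)!$, as required.
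\end{proof}

\section{Convergence theory}\label{sec:convergence}
Unless stated otherwise, $\norm{\cdot}$ is the Euclidean norm for vectors and
the spectral norm for matrices.

\subsection{The generalized Gelfand formula}

\begin{theorem}\label{thm:gelfand}
Let $\gamma_1,\dots,\gamma_d$ be the eigenvalues of $C\in\CC^{d\times d}$,
repeated according to algebraic multiplicity, with
$|\gamma_1|\ge\dots\ge|\gamma_d|$. Suppose $0\le j<d$ and
$\gamma_{j+1}\notin\{\gamma_1,\dots,\gamma_j\}$. Then, for any norm on
$\CC^{d\times d}$,
\[
  \lim_{k\to\infty}\norm{(C-\gamma_1I)\cdots(C-\gamma_jI)C^k}^{1/k}
  =|\gamma_{j+1}|.
\]
\end{theorem}
\begin{proof}
All norms on $\CC^{d\times d}$ are equivalent, so we may use the spectral norm.
Let $P_i$ be as in \eqref{eq:chain}, fix $\eps>0$, and put
\[
  s_k:=\max_{j\le i\le d}\ \eps^{j-i}\norm{P_iC^k}.
\]
For $j\le i<d$ we have $P_iC^{k+1}=\gamma_{i+1}P_iC^k+P_{i+1}C^k$, and hence
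\[
  \eps^{j-i}\norm{P_iC^{k+1}}\le|\gamma_{i+1}|\,s_k+\eps\,s_k
  \le(|\gamma_{j+1}|+\eps)\,s_k.
\]
Since $P_d=0$, this gives $s_{k+1}\le(|\gamma_{j+1}|+\eps)s_k$. If $w$ is a unit
eigenvector for $\gamma_{j+1}$ and
$\delta:=\prod_{i=1}^j|\gamma_{j+1}-\gamma_i|>0$, then
\begin{equation}\label{eq:sandwich}
  \delta\,|\gamma_{j+1}|^k=\norm{P_jC^kw}\le\norm{P_jC^k}\le s_k
  \le s_0\,(|\gamma_{j+1}|+\eps)^k.
\end{equation}
Take $k$-th roots, let $k\to\infty$, and then let $\eps\to0$.
\end{proof}

\begin{remark}
The gap $|\gamma_j|>|\gamma_{j+1}|$ implies our hypothesis, so
Theorem~\ref{thm:gelfand} contains \cite[Theorem~4.1]{JC}, including the case
$\gamma_{j+1}=0$. The hypothesis is only used for $\delta>0$. It cannot be
omitted, as $C=I$ with $d=2$ and $j=1$ shows. One may also list each dominant
semi-simple eigenvalue just once. The product over the whole list is then still
a multiple of the minimal polynomial, and the same proof applies with $d$ equal
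to the length of the list.
\end{remark}

\subsection{Residual bounds}
Let $\mu\ne0$, and let $N$ be finite or infinite. The $k$-th GMRES iterate
minimizes $\norm{c-(\mu\BB_N-I)y}$ over
$y\in\operatorname{span}\{c,\dots,\BB_N^{k-1}c\}$. Equivalently,
\begin{equation}\label{eq:min}
  \norm{r_k}=\min\big\{\norm{p(\BB_N)c}:\ \deg p\le k,\ p(1/\mu)=1\big\}.
\end{equation}
Given numbers $\gamma_1,\dots,\gamma_m$, define
\[
  g_m(z):=\prod_{i=1}^m(1-\gamma_iz).
\]
If $g_m(\mu)\ne0$ and $k\ge m$, the polynomial
$p(t)=\mu^kt^{k-m}\prod_{i=1}^m(t-\gamma_i)/g_m(\mu)$ is admissible in
\eqref{eq:min}. Therefore
\begin{equation}\label{eq:test}
  \norm{r_k}\le\frac{|\mu|^k}{|g_m(\mu)|}\,
  \norm{(\BB_N-\gamma_1I)\cdots(\BB_N-\gamma_mI)\BB_N^{k-m}c}.
\end{equation}

\begin{corollary}\label{cor:finite}
Suppose $N$ is finite, $\mu\ne0$, and $\mu\BB_N-I$ is nonsingular. Let
$\gamma_1,\dots,\gamma_d$, where $d=(N+1)n$, be the eigenvalues of $C=\BB_N$,
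listed as in Theorem~\ref{thm:gelfand}. Let $0\le j<d$ and $\eps>0$, and let
$s_0$ be as in \eqref{eq:sandwich}. Then,
\[
  \norm{r_k}\le\frac{s_0\norm{c}}{|g_j(\mu)|}\,
  |\mu|^k(|\gamma_{j+1}|+\eps)^{k-j}\qquad\text{for all }k\ge j,
\]
and \eqref{eq:rate} holds.
\end{corollary}
\begin{proof}
Nonsingularity gives $g_m(\mu)\ne0$ for every $m\le d$. The first claim follows
from \eqref{eq:test} with $m=j$ and the upper bound in \eqref{eq:sandwich}, which
needs no hypothesis on $\gamma_{j+1}$. With $m=d$, \eqref{eq:test} and $P_d=0$
give $r_k=0$ for $k\ge d$, and hence \eqref{eq:rate}.
\end{proof}

Thus, for fixed $N$, the asymptotic estimate \eqref{eq:rate} already follows from
finite termination. This reasoning is not available for $N=\infty$, where every
step adds a block. In that case the relevant quantities are the eigenvalues of
the nonlinear problem $A(\lambda)w=0$.

\begin{theorem}\label{thm:infinite}
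Suppose $A$ is analytic in $|z|<R$, that $0<|\mu|<R$, and that $A(0)$ and
$A(\mu)$ are nonsingular. Let $\lambda_1,\lambda_2,\dots$ be the zeros of
$\det A$ in $|z|<R$, if any, repeated according to multiplicity and ordered by
nondecreasing modulus, and put $\gamma_i:=1/\lambda_i$. Then, the residuals
\eqref{eq:min} for $N=\infty$ satisfy the following.
\begin{itemize}
\item[(a)] Let $0<\rho<R$, and let $m$ be the number of indices $i$ with
$|\lambda_i|\le\rho$. The function $f(z):=g_m(z)A(z)^{-1}b$ extends analytically
to a neighborhood of $|z|\le\rho$, and with $M:=\max_{|z|=\rho}\norm{f(z)}$,
\[
  \norm{r_k}\le\frac{Me^{\rho}}{|g_m(\mu)|}\Big(\frac{|\mu|}{\rho}\Big)^k
  \qquad\text{for all }k\ge m.
\]
\item[(b)] The estimate \eqref{eq:rate} holds for every $j\ge0$ such that
$\lambda_{j+1}$ exists.
\end{itemize}
\end{theorem}

The proof uses Cramer's rule and Cauchy's estimate, and is given in
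Appendix~\ref{app:proof}. If $A$ is entire, then $\rho$ is arbitrary in (a), so
$\norm{r_k}^{1/k}\to0$. Superlinear convergence of GMRES is known for invertible
compact perturbations of the identity \cite{Moret}. However, $\BB_\infty$ need
not even be bounded: for $A(z)=e^{2z}$ we have $B_i=-2^{i+1}/(i+1)$.

\section{Conclusion and outlook}
The generalized Gelfand formula of \cite{JC} follows from the relations
\eqref{eq:chain} and one eigenvector, without semi-simplicity or a gap in
modulus. Under the assumptions of Theorem~\ref{thm:infinite}, the estimate
\eqref{eq:rate} also holds for the untruncated method, and no limit of truncated
spectra is needed to prove it.

As in \cite{JC}, the bounds concern the residual of the linearized system in
exact arithmetic. We make no claim about eigenvalues outside the disk of
analyticity. The factor $e^\rho$ in Theorem~\ref{thm:infinite} comes from the
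factorials in Lemma~\ref{lem:krylov}, so a differently scaled linearization, such
as the one studied in \cite{GJ}, requires its own estimate.

\appendix
\section{Proof of Theorem~\ref{thm:infinite}}\label{app:proof}
(a) Since $\det A(0)\ne0$, every closed disk inside $|z|<R$ contains finitely
many zeros of $\det A$. Hence $m$ is finite, and $g_m$ and $\det A$ have the same
zeros, with the same multiplicities, in a neighborhood of $|z|\le\rho$. By
Cramer's rule,
\[
  f(z)=\frac{g_m(z)}{\det A(z)}\,\adj(A(z))\,b
\]
extends analytically to this neighborhood. Write $f(z)=\sum_{\ell\ge0}f_\ell z^\ell$,
and set $f_\ell:=0$ for $\ell<0$. Cauchy's estimate gives
$\norm{f_\ell}\le M\rho^{-\ell}$.

With $g_m(z)=\sum_{\ell=0}^ma_\ell z^\ell$, the vector in \eqref{eq:test} is
$u=\sum_{\ell=0}^ma_\ell\BB_\infty^{k-\ell}c$. By Lemma~\ref{lem:krylov}, block
$i$ of $u$ equals
\[
  -\frac{1}{i!}\sum_{\ell=0}^ma_\ell x_{k-i-\ell}=-\frac{f_{k-i}}{i!}.
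\]
Consequently,
\[
  \norm{u}\le\sum_{i=0}^k\frac{M\rho^{i-k}}{i!}\le Me^\rho\rho^{-k}.
\]
Since $A(\mu)$ is nonsingular, $g_m(\mu)\ne0$, and \eqref{eq:test} gives (a).

(b) Choose $\rho$ with $|\lambda_{j+1}|<\rho<R$. By (a), for $k\ge m$,
\[
  \frac{\norm{r_k}}{(|\mu||\gamma_{j+1}|)^k}
  \le\frac{Me^\rho}{|g_m(\mu)|}\Big(\frac{|\lambda_{j+1}|}{\rho}\Big)^k.
\]
The right-hand side tends to zero, so it is at most $1$ for all sufficiently
large $k$. \qed

\end{document}
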